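# Weak-to-Strong Generalization by Interpolation Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on the predictions of an earlier model can outperform it. In regression, a regularized student can even improve the exponent of its teacher's scaling law, whereas the known result for a single ridgeless student is negative. It has been open whether a longer chain of ridgeless students changes the exponent. We prove that it does, and we determine how long the chain must be.

For Gaussian features with eigenvalues $i^{-\alpha}$, a teacher that interpolates $n$ noisy labels is inconsistent. The best chain of $T$ interpolating students is consistent if and only if $T\to\infty$. It attains the minimax exponent if and only if $T/\log n\to\infty$, and the minimax rate if and only if $T\gtrsim(\log n)^{(2\alpha+1)/(\alpha+1)}$. We also prove that repeated interpolation with the Laplace kernel is minimax optimal up to logarithms in every fixed dimension $d\ge2$, with no Gaussian approximation. The analysis treats the students as a covariate shift applied to the teacher.

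## 1 Introduction

Many training pipelines label fresh inputs with an existing model and fit a new model to those labels, often for several generations [Fur+18]. When the new model is the better one, the effect is called *weak-to-strong generalization* [Bur+24]. A common explanation is that the student is regularized, so it cannot reproduce the teacher's errors.

Overparameterized students fit their labels exactly, and their standard model is the minimum-norm interpolator (MNI). Under a power-law spectrum, the MNI of noisy labels has excess risk of constant order at every sample size [Mal+22]. Ildiz et al. [Ild+25] showed that a ridgeless student can gain from a teacher's labels but cannot improve the exponent of the scaling law, and they left the multi-stage process open. Wu, Chen, Misiakiewicz and Mondelli [WCMM26] obtained better exponents by tuning the student's ridge penalty and width. This leaves the following problem. *Can a chain of identical, unregularized interpolators improve the scaling law, and how many generations does it take?*

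Our starting point is the work of Mallinar, Zane, Frei and Yu [MZFY24] on the MNI under covariate shift. They resolve its variance into eigendirections and show that a shift multiplies each contribution by the ratio of the target eigenvalue to the source eigenvalue. A shift that suppresses the tail of the spectrum can therefore be *beneficial*. We observe that the label noise reaching the last student equals the teacher's variance under a particular target covariance, which the students create. The problem is then to find how beneficial a shift $T$ random projections can produce.

**Summary of contributions.**

- We prove a non-asymptotic risk bound for chains of any length. Under three conditions on a single fit, $T$ generations behave like ridge regression with $T$ times the implicit regularization of one interpolator. The bound is tight for power laws.
- For Gaussian features with a power-law spectrum, we bound the risk of the best chain of length $T$ from above and below, over all choices of the students' sample sizes. This gives necessary and sufficient lengths for consistency, for a polynomial rate, for the minimax exponent and for the minimax rate.
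- We verify the three conditions for the Laplace kernel and other Sobolev kernels in fixed dimension. One interpolation is inconsistent there, and repeated interpolation is nearly minimax optimal.

### 1.1 Prior Work and Comparisons to this Work

**Weak-to-strong scaling laws:** The analysis in [Ild+25] has two stages, and the student's labels carry fresh noise. That paper also relates a fixed teacher to a shift of the student's training covariance, while our shift acts on the teacher's test covariance. Like [WCMM26], we pass predictions on without added noise. The student of [WCMM26] can attain the minimax rate, using tuned regularization and a concentration assumption on the eigenfunctions. Our students have no penalty and no limit on capacity, and our kernel result needs no such assumption. Zeinalpour and Najafi [ZN26] study one ridgeless student that shares the teacher's features.

**Iterated self-training:** The closest work is by Wu, Yang and Sun [WYS26], whose protocol we use. They derive deterministic equivalents, interpret the iteration as a spectral filter, and find a U-shaped risk curve. Their theory assumes Gaussian features with uniformly well-conditioned covariance in the proportional regime, which excludes power laws and kernels in fixed dimension. Products of random projections also appear in [DFK24], as a cause of model collapse. Self-distillation on the original inputs [MFB20; DPR26] relies on regularized fits, since an MNI is a fixed point of ridgeless refitting on those inputs.

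**Risk of a single interpolator:** Our Gaussian estimates use the leave-one-feature-out method of [BLLT20; TB23], in the direction-by-direction form of [MZFY24]. The ridge-like form of an expected projection is known [DLLM20], and propagating a covariance through a positive map is standard in the analysis of stochastic gradient descent [DB16]. Interpolation with Laplace and Sobolev kernels is inconsistent in fixed dimension [RZ19; HHLS23]. Haas et al. [HHLS23] restore consistency by changing the kernel with $n$. We keep the kernel fixed.

## 2 Preliminaries

We write $\|u\|_M^2=\langle u,Mu\rangle$ and use $\preceq$ for the order on self-adjoint operators. A scalar added to an operator means that multiple of the identity. Positive constants $c,C$ may change from line to line. They may depend on fixed model parameters, but never on sample sizes, on $T$, or on coordinate indices.

### 2.1 Linear Models for Labeled and Unlabeled Data

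Let $x$ be a random element of a separable Hilbert space $\mathcal H$ with $\mathbb E\|x\|^2<\infty$. Let $\Sigma=\mathbb E[xx^\top]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Coordinates refer to its eigenbasis. We assume that finitely many independent copies of $x$ are almost surely linearly independent.

Labels satisfy $y=\langle x,\theta^*\rangle+\varepsilon$, where $\varepsilon$ is independent of $x$, centered, and has variance $\sigma^2>0$. We observe $n\ge3$ independent labeled examples, stacked as $X_0$ and $\mathbf y$.

### 2.2 Chains of Min-Norm Interpolators and Excess Risk

**Definition 1** (Chain). *The teacher is $\hat\theta_0=X_0^\top(X_0X_0^\top)^{-1}\mathbf y$. Fix positive integers $m_1,\dots,m_T$. Student $t$ draws $m_t$ fresh copies $X_t$ of $x$, labels them with $\hat\theta_{t-1}$, and returns the MNI of those labels:*

$$\hat\theta_t=P_t\hat\theta_{t-1},\qquad P_t=X_t^\top(X_tX_t^\top)^{-1}X_t .$$

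*The excess risk of the chain is $\mathcal R_T=\mathbb E\|\hat\theta_T-\theta^*\|_\Sigma^2$.*

Define $P_0$ in the same way, and put

$$Q_t=I-P_t,\qquad \bar P_t=\mathbb EP_t,\qquad \bar Q_t=\mathbb EQ_t,\qquad \Phi_t(M)=\mathbb E[P_tMP_t].$$

We drop the index when discussing one sample. The teacher's normalized noise covariance is $W=\mathbb E[X_0^\top(X_0X_0^\top)^{-2}X_0]$, which is bounded in all our settings. The following is proved in Appendix B.

**Theorem 2.1** (Excess risk decomposition). *We have $\mathcal R_T=\mathcal B_T+\sigma^2\mathcal V_T$, where*

$$\mathcal B_T=\mathbb E\|P_T\cdots P_0\theta^*-\theta^*\|_\Sigma^2,\qquad \mathcal V_T=\operatorname{tr}(\tilde\Sigma_TW)=\operatorname{tr}(\Sigma W_T),$$

*with $\tilde\Sigma_T=\Phi_1\circ\dots\circ\Phi_T(\Sigma)$ and $W_T=\Phi_T\circ\dots\circ\Phi_1(W)$.*

Thus $\mathcal V_T$ is the teacher's variance on the shifted test input $P_1\cdots P_Tx$.

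### 2.3 Implicit Regularization and Effective Dimension

For $\nu>0$, let

$$B(\nu)=\nu^2\langle\theta^*,(\Sigma+\nu)^{-1}\theta^*\rangle,\qquad N(\nu)=\operatorname{tr}\big(\Sigma(\Sigma+\nu)^{-1}\big).$$

The sum $B(\nu)+\sigma^2N(\nu)/n$ has the form of the classical risk bound for ridge regression with penalty $\nu$.

**Assumption 2.2.** *There are $\kappa>0$ and $\Lambda\ge1$ such that, for a sample of size $n$,*

1. $\bar Q\succeq\Lambda^{-1}\kappa(\Sigma+\kappa)^{-1}$;
2. $\mathbb E[Q\Sigma Q]\preceq\Lambda\kappa\,\bar Q$;
3. $W\preceq\frac{\Lambda}{n}(\Sigma+\kappa)^{-1}$.

Up to the factor $\Lambda$, the first condition says that a fit shrinks at least as much as a ridge penalty $\kappa$. The second says that what a noiseless fit misses has small prediction norm. The third bounds the teacher's variance in each direction. None of them requires the teacher to be consistent.

### 2.4 Power-Law Covariance Models

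**Definition 2** (Power-law model). *The features are $x\sim\mathcal N(0,\Sigma)$ with $\lambda_i=i^{-\alpha}$ and $\alpha>1$. For some $r\in[1/2,1]$, the parameter $\theta^*$ lies in*

$$\Theta_r=\Big\{\theta:\sum_i\lambda_i^{1-2r}\theta_i^2\le1\Big\}.$$

Since $\nu^{2-2r}\lambda^{2r-1}\le\lambda+\nu$, we have $B(\nu)\le\nu^{2r}$ on $\Theta_r$. Comparison with an integral gives $N(\nu)\le C\nu^{-1/\alpha}$. Under these source and capacity conditions with Gaussian noise, the minimax rate is $n^{-\zeta}$ [CD07], where

$$\zeta=\frac{2\alpha r}{2\alpha r+1}.$$

In this model $\tilde\Sigma_T$ commutes with $\Sigma$, as in [MZFY24]. If $\tilde\lambda_i$ denotes its $i$-th diagonal entry, Lemma A.3 gives a power-law version of their variance formula:

$$\mathcal V_T\asymp\frac1n\sum_i\frac{\tilde\lambda_i}{\lambda_i}\min\Big(1,\frac{\lambda_i^2}{\lambda_n^2}\Big).$$

In particular $\mathcal V_0\asymp1$, so the teacher is inconsistent.

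## 3 Main Theorems

We begin with chains in which every student has the teacher's sample size. Appendix C contains the two main lemmas, and Appendix D proves the next theorem.

**Theorem 3.1** (Upper bound for equal sample sizes). *Let Assumption 2.2 hold and let $m_t=n$ for all $t$. There is a universal constant $C$ such that for every $T\ge1$,*

$$W_T\preceq\frac{C\Lambda^5}{n}(\Sigma+T\kappa)^{-1},\qquad \mathcal R_T\le C\Lambda^6\Big(B(T\kappa)+\frac{\sigma^2N(T\kappa)}{n}\Big).$$

Every generation adds sampling error of its own, yet the constant does not grow with $T$. The bound on $W_T$ also controls the inherited noise under any test covariance.

The next two theorems are proved in Appendix E.

**Theorem 3.2** (Tightness). *In the power-law model with $m_t=n$ for all $t$, and for $1\le T\le n^\alpha$,*

$$\sup_{\theta^*\in\Theta_r}\mathcal R_T\asymp\Big(\frac{T}{n^\alpha}\Big)^{2r}+T^{-1/\alpha}.$$

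*In particular, $T=\lceil n^{\alpha\zeta}\rceil$ gives risk of order $n^{-\zeta}$.*

### 3.1 A Taxonomy of Chain Lengths

Theorem 3.2 uses polynomially many generations. A student with fewer inputs shrinks more, so decreasing sample sizes can shorten the chain. Define

$$\mathcal R_T^*(n)=\inf_{0\le T'\le T}\ \inf_{m_1,\dots,m_{T'}\ge1}\ \sup_{\theta^*\in\Theta_r}\mathcal R_{T'}.$$

There is no limit here on the amount of unlabeled data.

**Theorem 3.3** (Upper and lower bounds for the best chain). *In the power-law model, let*

$$\Gamma=\min\Big\{\log n,\ \frac{(\log n)^{2+1/\alpha}}{T^{1+1/\alpha}}\Big\}.$$

*There are $c,C>0$, depending only on $\alpha,r,\sigma$, such that for all $n\ge3$ and $T\ge1$,*

$$c\,e^{-CT}\le\mathcal R_T^*(n)\le C\big(e^{-cT}+n^{-c}\big),\tag{1}$$

$$c\,n^{-\zeta}e^{c\Gamma}\le\mathcal R_T^*(n)\le C\,n^{-\zeta}e^{C\Gamma}.\tag{2}$$

The first two statements below follow from (1), and the last two from (2).

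**Corollary 3.4** (Necessary and sufficient chain lengths). *Let $T=T(n)$ and $n\to\infty$.*

1. *$\mathcal R_T^*(n)\to0$ if and only if $T\to\infty$.*
2. *$\mathcal R_T^*(n)=O(n^{-a})$ for some $a>0$ if and only if $T=\Omega(\log n)$.*
3. *$\mathcal R_T^*(n)=n^{-\zeta+o(1)}$ if and only if $T/\log n\to\infty$.*
4. *$\mathcal R_T^*(n)=O(n^{-\zeta})$ if and only if $T=\Omega\big((\log n)^{(2\alpha+1)/(\alpha+1)}\big)$.*

No bounded number of ridgeless students changes the scaling law. At the last threshold, our chain has geometrically decreasing sample sizes and uses $n\operatorname{polylog}(n)$ unlabeled inputs in total.

The exponent $2+1/\alpha$ has the following informal explanation. Suppose the chain has accumulated regularization $\nu$, so that about $\nu^{-1/\alpha}$ directions still carry noise. A student with $m^{-\alpha}=\xi\nu$ multiplies $\nu$ by $1+\xi$, which is the beneficial part of the shift. It also misfits the directions near the cutoff by a relative amount $\xi$, and spreads this error over $m$ directions. The noise in each surviving direction is thus multiplied by about

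$$1+\xi^2\nu^{-1/\alpha}/m=1+\xi^{2+1/\alpha}.$$

Reaching the optimal $\nu$ in $T$ steps requires $\xi\approx(\log n)/T$, and the product of the $T$ factors is then $e^{\Theta(\Gamma)}$.

## 4 Kernel Interpolation in Fixed Dimension

We now drop Gaussianity, and we do not require $\bar Q$ to commute with $\Sigma$. Let $\omega\in\Omega=[0,1]^d$ have a density bounded above and away from zero. Let $k$ be a kernel whose reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^s(\Omega)$, with an equivalent norm. With $x=k(\omega,\cdot)$, each model in the chain is a kernel interpolant, and $\|\cdot\|_\Sigma$ is the $L^2$ norm under the input distribution. The eigenvalues satisfy $\lambda_i\asymp i^{-\alpha}$ with $\alpha=2s/d$. Define $\Theta_r$ and $\zeta$ as before.

**Theorem 4.1** (Repeated kernel interpolation). *Let $s=d/2+\gamma$ with $0<\gamma<\min(1,d/2)$. For $n$ larger than a constant, Assumption 2.2 holds with $\kappa=n^{-\alpha}$ and $\Lambda=C\log^4n$. Consequently, for $r\in[1/2,1]$, $m_t=n$ and $T=\lceil n^{\alpha\zeta}\rceil$,*

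$$\sup_{\theta^*\in\Theta_r}\mathcal R_T\le C(\log n)^{24}\,n^{-\zeta}.$$

The proof is in Appendix F. For $r=1/2$, the rate is the minimax rate $n^{-2s/(2s+d)}$ of a Sobolev ball, up to logarithms.

The Laplace kernel $e^{-\|\omega-\omega'\|}$ has $\gamma=1/2$, so it is covered for every $d\ge2$. So is the neural tangent kernel of a deep, bias-free ReLU network with input $(\omega,1)$. That kernel is a smooth positive rescaling of a kernel on $\mathbb S^d$ whose space is $H^{(d+1)/2}(\mathbb S^d)$ [BB21; HHLS23].

## 5 Conclusion and Future Work

Interpolating one's own predictions on fresh inputs can turn an inconsistent model into a minimax-optimal one. In the power-law model we have determined the required number of generations up to a constant factor.

Several restrictions remain. Our schedules are fixed in advance and use $\alpha$ and $r$, and the lower bounds do not cover schedules that adapt to the data. Predictions must be passed on without fresh noise, since by Lemma A.3 noise of constant variance in the last generation would restore constant risk. For kernels, our bound loses logarithmic factors and uses polynomially many generations. It would be interesting to know whether Corollary 3.4 holds there too.

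## A Key results from prior work and technical lemmas

**Lemma A.1** (From Proposition 10.4 of [HMT11]). *If $Z$ is an $m\times k$ standard Gaussian matrix with $k\ge m+4$, then for $t\ge1$,*

$$\mathbb P\Big(\|Z^\dagger\|\ge\frac{e\sqrt k}{k-m+1}\,t\Big)\le t^{-(k-m)}.$$

**Lemma A.2.** *The map $\Phi$ is linear and preserves order. For bounded $M\succeq0$,*

$$\Phi(M)\preceq\bar PM\bar P+\mathbb E[QMQ],\qquad \Phi(M)\preceq\bar PM\bar P+\|M\|\,\bar P\bar Q,\qquad \bar QM\bar Q\preceq\mathbb E[QMQ].$$

*Proof.* The first claim is immediate. The operator $\Psi(M)=\mathbb E[(P-\bar P)M(P-\bar P)]$ equals both $\Phi(M)-\bar PM\bar P$ and $\mathbb E[QMQ]-\bar QM\bar Q$. Also $0\preceq\Psi(M)\preceq\|M\|\Psi(I)$, and $\Psi(I)=\bar P\bar Q$ because $P^2=P$. ∎

The next lemma holds in expectation and for every sample size, as the lower bounds require. Its third part corresponds to the variance estimate of [MZFY24].

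**Lemma A.3** (One Gaussian fit). *In the power-law model, define $P,Q,W$ from a sample of size $m\ge1$. Put $\kappa=m^{-\alpha}$, $w_i=\kappa/(\lambda_i+\kappa)$ and $q_i=\bar Q_{ii}$.*

1. *$\bar Q$ and $W$ are diagonal. So are $\Phi(M)$ and $\mathbb E[QMQ]$ for diagonal $M$.*
2. *$q_i\asymp w_i$, $\ \mathbb EQ_{ii}^2\le Cw_i^2$, and $1-q_i\ge\exp(-C\kappa/\lambda_i)$.*
3. *$W_{ii}\asymp\lambda_iw_i^2/(m\kappa^2)$.*
4. *$\mathbb EP_{ij}^2\asymp\lambda_i\lambda_jw_i^2w_j^2/(m\kappa^2)$ for $i\ne j$.*
5. *$\mathbb E[Q\Sigma Q]\preceq C\kappa\bar Q$.*

*In particular, Assumption 2.2 holds with $\kappa=n^{-\alpha}$ and a constant $\Lambda$.*

*Proof.* Part 1 holds because changing the sign of a coordinate preserves the law of $x$.

Write $XX^\top=\sum_l\lambda_lz_lz_l^\top$ with independent $z_l\sim\mathcal N(0,I_m)$. For a set $J$ of one or two indices and $i\in J$, put

$$D_J=\Big(\sum_{l\notin J}\lambda_lz_lz_l^\top\Big)^{-1},\qquad Y_{i,J}=z_i^\top D_Jz_i.$$

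Abbreviate $D_i=D_{\{i\}}$ and $Y_i=Y_{i,\{i\}}$. The Sherman–Morrison formula gives, with $J=\{i,j\}$,

$$Q_{ii}=\frac1{1+\lambda_iY_i},\qquad W_{ii}=\mathbb E\frac{\lambda_i\|D_iz_i\|^2}{(1+\lambda_iY_i)^2},\qquad P_{ij}=\frac{\sqrt{\lambda_i\lambda_j}\;z_i^\top D_Jz_j}{(1+\lambda_iY_i)(1+\lambda_jY_{j,J})}.\tag{3}$$

*Numerators.* Keeping only indices $l\le100m$ gives $D_J^{-1}\succeq100^{-\alpha}\kappa ZZ^\top$, where $Z$ is standard Gaussian with between $98m$ and $100m$ columns. By Lemma A.1, the $L^6$ norm of $\|D_J\|$ is at most $C/(m\kappa)$. By independence, the $L^6$ norms of $\|D_Jz_i\|$ and $z_i^\top D_Jz_j$ are at most $C/(\sqrt m\,\kappa)$.

*Denominators.* Let $u$ be the component of $z_i$ orthogonal to $\{z_l:l\le m/2,\ l\notin J\}$. By Cauchy–Schwarz,

$$\frac1{Y_{i,J}}\le\frac{u^\top D_J^{-1}u}{(u^\top z_i)^2}=\frac1{\|u\|^2}\sum_{l>m/2,\ l\notin J}\lambda_l\Big\langle z_l,\frac u{\|u\|}\Big\rangle^2.\tag{4}$$

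Here $\|u\|^2$ is chi-squared with at least $m/2$ degrees of freedom. Given $u$, the inner products are standard normal, and $\sum_{l>m/2}\lambda_l\le Cm\kappa$. For $m\ge32$, Minkowski's inequality therefore bounds the $L^6$ norm of (4) by $C\kappa$. Hence

$$\big\|(1+\lambda_iY_{i,J})^{-1}\big\|_{L^6}\le Cw_i.$$

This also holds for $m<32$, because then $w_i\ge c$. Hölder's inequality in (3) now gives the upper bounds on $q_i$, $\mathbb EQ_{ii}^2$, $W_{ii}$ and $\mathbb EP_{ij}^2$.

*Lower bounds.* For every $m\ge1$, Markov's inequality and (4) show that with probability at least $0.9$,

$$\|D_J\|\le\frac C{m\kappa},\qquad \|z_l\|^2\le Cm\quad\text{and}\quad Y_{l,J}\ge\frac c\kappa\quad\text{for all }l\in J.$$

On this event, each $l\in J$ satisfies $Y_l\le Y_{l,J}\le C/\kappa$ and $\|D_Jz_l\|\ge Y_{l,J}/\|z_l\|\ge c/(\sqrt m\,\kappa)$.

Taking $J=\{i\}$ gives the lower bounds on $q_i$ and $W_{ii}$, and also $1-q_i\ge c/(1+\kappa/\lambda_i)$. Combining the last bound with $1-q_i\ge1-C\kappa/\lambda_i$ gives $1-q_i\ge\exp(-C\kappa/\lambda_i)$.

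For $J=\{i,j\}$, the variable $z_i^\top D_Jz_j/\|D_Jz_j\|$ is standard normal. Its absolute value exceeds $1/2$ with probability above $0.6$. Intersecting the two events gives the lower bound in part 4.

*Part 5.* Since $\lambda_jw_j/\kappa=\lambda_j/(\lambda_j+\kappa)\le1$ and $N(\kappa)\le Cm$,

$$\sum_j\lambda_j\mathbb EQ_{ij}^2\le C\lambda_iw_i^2\Big(1+\frac{N(\kappa)}m\Big)\le C\kappa q_i.\qquad∎$$

## B Proof of the excess risk decomposition

Let $\boldsymbol\varepsilon$ be the vector of label noise. Then

$$\hat\theta_T-\theta^*=(P_T\cdots P_0\theta^*-\theta^*)+P_T\cdots P_1X_0^\top(X_0X_0^\top)^{-1}\boldsymbol\varepsilon .$$

The noise is centered and independent of all inputs, so the cross term has mean zero. Integrating over $\boldsymbol\varepsilon,X_0,\dots,X_T$ in this order shows that the second summand has second moment $\sigma^2W_T$. Finally, $\operatorname{tr}(M\Phi_t(M'))=\operatorname{tr}(\Phi_t(M)M')$ for trace-class $M$ and bounded $M'$. Applying this $T$ times gives $\operatorname{tr}(\Sigma W_T)=\operatorname{tr}(\tilde\Sigma_TW)$. ∎

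## C Overview of proof techniques and main lemmas

Our estimates for one fit hold only up to constants, so multiplying them over $T$ generations would lose a factor $C^T$. The two lemmas below avoid this loss by using the exact identity $P^2=P$. For the signal, it makes the sampling errors telescope. For the noise, it gives $\Phi(I)=I-\bar Q$, so a flat component in the covariance bound can absorb the noise that each student redistributes.

### C.1 Bias

**Lemma C.1.** *Let $H\succeq\Sigma$ be bounded, and suppose that $H,\bar Q_0,\dots,\bar Q_T$ commute. If $\mathbb E[Q_tHQ_t]\preceq b_t\bar Q_t$ with $b_t\ge0$ for each $t$, and $\nu\ge\sum_{t=0}^Tb_t$, then $\mathcal B_T\le6B(\nu)$.*

*Proof.* By Lemma A.2, $H\bar Q_t^2\preceq b_t\bar Q_t$, and so $H\bar Q_t\preceq b_tI$. Let $D=I-\prod_t\bar P_t$. Then $0\preceq D\preceq I$ and $D\preceq\sum_t\bar Q_t$. Hence $HD\preceq\nu I$ and $D\preceq2\nu(H+\nu)^{-1}$.

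Put $u_{-1}=\theta^*$ and $u_t=P_tu_{t-1}$. The mean satisfies

$$\|\mathbb Eu_T-\theta^*\|_H^2=\|D\theta^*\|_H^2\le\nu\langle\theta^*,D\theta^*\rangle.$$

For the fluctuation, write

$$u_t-\mathbb Eu_t=\bar P_t(u_{t-1}-\mathbb Eu_{t-1})-(Q_t-\bar Q_t)u_{t-1}.$$

The last term is centered given $u_{t-1}$, and $\bar P_t$ is a contraction in $\|\cdot\|_H$. Step $t$ therefore increases $\mathbb E\|u_t-\mathbb Eu_t\|_H^2$ by at most

$$\mathbb E\|Q_tu_{t-1}\|_H^2\le b_t\,\mathbb E\langle u_{t-1},\bar Q_tu_{t-1}\rangle=b_t\big(\mathbb E\|u_{t-1}\|^2-\mathbb E\|u_t\|^2\big).$$

Using $b_t\le\nu$ and summing,

$$\mathbb E\|u_T-\mathbb Eu_T\|_H^2\le\nu\big(\|\theta^*\|^2-\|(I-D)\theta^*\|^2\big)\le2\nu\langle\theta^*,D\theta^*\rangle.$$

Thus $\mathcal B_T\le3\nu\langle\theta^*,D\theta^*\rangle\le6\nu^2\langle\theta^*,(H+\nu)^{-1}\theta^*\rangle\le6B(\nu)$. ∎

### C.2 Variance

For a bounded operator $S\succeq0$, let

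$$F_\nu=(S+\nu)^{-1},\qquad G_\nu=S^2(S+\nu)^{-3}.$$

**Lemma C.2** (One generation). *Let $S$ commute with $\bar Q$. Let $\nu'\ge\nu>0$, $\ \eta,b>0$ and $\eta'\ge\eta\nu/\nu'$. Suppose that*

$$\text{(a) }\ \bar Q\succeq12(\nu'-\nu)F_\nu,\qquad\text{(b) }\ S\bar Q\preceq bI,\qquad\text{(c) }\ \Phi(G_\nu)\preceq\bar PG_\nu+\frac{\eta}{6\nu}\bar Q.$$

*Then*

$$\Phi(G_\nu+\eta F_\nu)\preceq\Big(1+\frac{48\eta b}{\nu}\Big)(G_{\nu'}+\eta'F_{\nu'}).$$

*Proof.* Lemma A.2 gives $\Phi(F_\nu)\preceq\bar P^2F_\nu+\bar P\bar Q/\nu$. Together with (c), this bounds the left side by a function of the commuting pair $(S,\bar Q)$. It suffices to compare scalars at each point $(\ell,q)$ of their joint spectrum.

Write $p=1-q$, and let $f,g,f',g'$ be the values of $F_\nu,G_\nu,F_{\nu'},G_{\nu'}$ at $\ell$. Our bound on the left side has value

$$L=pg+\eta p^2f+\frac{\eta q}{\nu}\Big(p+\frac16\Big).$$

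Let $\Delta=\nu'-\nu$. By (a), $\Delta f\le q/12$. Since also $f\le1/\nu$,

$$g'=\frac g{(1+\Delta f)^3}\ge\Big(1-\frac q4\Big)g,\qquad \eta'f'\ge\eta f\Big(1-\Delta f-\frac\Delta\nu\Big)\ge\eta f-\frac{\eta q}{6\nu}.$$

It follows that

$$L-(g'+\eta'f')\le\eta q\Big[\frac{p+1/3}{\nu}-(1+p)f\Big].\tag{5}$$

If $\ell\le\nu/2$, then $f\ge2/(3\nu)$, and the bracket is at most $(p-1)/(3\nu)\le0$.

If $\ell>\nu/2$, then $1/\ell\le27g\le36g'$. By (b), $q\le b/\ell$. The right side of (5) is then at most $4\eta q/(3\nu)\le48\eta bg'/\nu$. ∎

## D Proof of the bound for equal sample sizes

We prove Theorem 3.1. By the first condition of Assumption 2.2, $\bar Q$ has a bounded inverse. Set $S=\kappa\bar Q^{-1}$, which commutes with $\bar Q$ whether or not $\Sigma$ does.

Lemma A.2 and the second condition give $\bar Q\Sigma\bar Q\preceq\Lambda\kappa\bar Q$. Together with the first condition and $\bar Q\preceq I$, this yields

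$$\kappa I\preceq S,\qquad \Sigma\preceq\Lambda S,\qquad S\preceq\Lambda(\Sigma+\kappa).\tag{6}$$

The last inequality and the second condition imply

$$\mathbb E[QSQ]\preceq2\Lambda^2\kappa\bar Q.\tag{7}$$

**Bias.** Apply Lemma C.1 with $H=\Lambda S$, $b_t=2\Lambda^3\kappa$ and $\nu=4\Lambda^3T\kappa$. Since $B(a\nu)\le a^2B(\nu)$ for $a\ge1$, we obtain $\mathcal B_T\le96\Lambda^6B(T\kappa)$.

**Variance.** Put

$$\nu_0=12\Lambda^2\kappa,\qquad \nu_t=\nu_0+\frac{t\kappa}{12},\qquad \eta_t=\frac{\nu_0}{\nu_t}.$$

We apply Lemma C.2 from $(\nu_t,\eta_t)$ to $(\nu_{t+1},\eta_{t+1})$. Conditions (a) and (b) hold with $b=\kappa$, because $\bar Q=\kappa S^{-1}$. Condition (c) follows from Lemma A.2, the bound $G_\nu\preceq S/\nu^2$, and (7).

By (6) and the third condition,

$$W\preceq\frac{\Lambda^2}nS^{-1}\preceq\frac{13\Lambda^4}n(G_{\nu_0}+\eta_0F_{\nu_0}).$$

The factors from Lemma C.2 have a bounded product, since

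$$\sum_{t\ge0}\frac{\eta_t\kappa}{\nu_t}=\nu_0\kappa\sum_{t\ge0}\nu_t^{-2}\le13.$$

Therefore $W_T\preceq C\Lambda^4n^{-1}(S+\nu_T)^{-1}$. By (6), $\Sigma+T\kappa\preceq12\Lambda(S+\nu_T)$, which gives the stated bound on $W_T$. Taking the trace against $\Sigma$ and applying Theorem 2.1 completes the proof. ∎

## E Proof of the power-law bounds

Throughout, $\beta=2+1/\alpha$, $\kappa_0=n^{-\alpha}$ and $\kappa_t=m_t^{-\alpha}$.

### E.1 Upper bounds

The upper bound in Theorem 3.2 follows from Theorem 3.1 and Lemma A.3. We turn to Theorem 3.3.

**The schedule.** We fix a large constant $C_1$ and a small constant $c_1$ below. Let $\xi_0\le1$ satisfy $C_1\xi_0^{1+1/\alpha}=1$. For $0<\xi\le\xi_0$, define

$$\eta=C_1\xi^{1+1/\alpha},\qquad \nu_t=\eta\kappa_0(1+c_1\xi)^t,\qquad m_t=\big\lceil(\xi\nu_{t-1})^{-1/\alpha}\big\rceil.$$

Let $T_\xi$ be the first $t$ with $\nu_t\ge\nu_*:=n^{-\alpha/(2\alpha r+1)}$. For $1\le t\le T_\xi$ we have $\nu_t\le2\nu_*$ and $2^{-\alpha}\xi\nu_{t-1}\le\kappa_t\le\xi\nu_{t-1}$.

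**One step.** Apply Lemma C.2 with $S=\Sigma$, $\nu=\nu_{t-1}$, $\nu'=\nu_t$ and $\eta'=\eta$. By Lemma A.3, $q_i\ge c\xi\nu/(\lambda_i+\nu)$, so (a) holds if $c_1$ is small enough. Condition (b) holds with $b=C\xi\nu$.

For (c), the diagonal term satisfies $\mathbb EP_{ii}^2\le1-q_i$. The other terms satisfy

$$\sum_{j\ne i}\frac{\lambda_j^2\,\mathbb EP_{ij}^2}{(\lambda_j+\nu)^3}\le\frac{C\lambda_iw_i^2}{m_t}\sum_j\frac{\lambda_j}{(\lambda_j+\nu)^3}\le\frac{Cq_i\kappa_tN(\nu)}{m_t\nu^2}\le\frac{Cq_i\,\xi^{1+1/\alpha}}{\nu}.$$

The last step uses $1/m_t=\kappa_t^{1/\alpha}$. So (c) holds if $C_1$ is large enough, and each step costs a factor at most $1+C\xi^\beta$.

**The initial bound.** Lemma A.3 gives $W_{ii}\le C/(n(\lambda_i+\kappa_0))$. If $\lambda_i\ge\nu_0$, then $1/\lambda_i\le8(G_{\nu_0})_{ii}$. Otherwise $1/\kappa_0=\eta/\nu_0\le2\eta(F_{\nu_0})_{ii}$. Hence $W\preceq\frac Cn(G_{\nu_0}+\eta F_{\nu_0})$.

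**The risk.** For the bias, use Lemma C.1 with $H=\Sigma$ and $b_t=C\kappa_t$. Since $\kappa_t\le(\nu_t-\nu_{t-1})/c_1$, the $b_t$ up to time $T_\xi$ sum to at most $C\nu_*$. Moreover $\nu_*^{2r}=n^{-\zeta}$. Thus, for $0\le t\le T_\xi$ and $\theta^*\in\Theta_r$,

$$\mathcal R_t\le Cn^{-\zeta}+C\exp(C\xi^\beta t)\,\frac{\nu_t^{-1/\alpha}}n,\tag{8}$$

with constants independent of $\xi$.

**The upper bound in (1).** The last term of (8) equals $C\eta^{-1/\alpha}\exp(C\xi^\beta t)(1+c_1\xi)^{-t/\alpha}$. Since $\beta>1$, it is at most $Ce^{-ct}$ when $\xi$ is a small enough constant. For this $\xi$ we have $T_\xi\ge c\log n$. Take $t=\min(T,T_\xi)$.

**The upper bound in (2).** We may assume $T\le n$, because $\mathcal R_T^*$ is nonincreasing in $T$ and $\Gamma\le C$ at $T=n$. For $\xi\ge1/n$ we have $T_\xi\le C_2\xi^{-1}\log n$, with a constant $C_2\ge1$. Set $\xi=C_2(\log n)/T$.

If $\xi\le\xi_0$, then $T_\xi\le T$ and $\xi^\beta T\le C\Gamma$. Since $\nu_*^{-1/\alpha}/n=n^{-\zeta}$, the claim is (8) at $t=T_\xi$.

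If $\xi>\xi_0$, then $\Gamma\ge c\log n$. The claim follows from $\mathcal R_T^*\le C$, which holds by (1). ∎

### E.2 Lower bounds

Fix any $m_1,\dots,m_T$, and write $\mathcal R=\sup_{\Theta_r}\mathcal R_T$. The argument also applies to shorter chains, for which the resulting bounds are at least as strong. In this subsection, put

$$\nu_t=\kappa_0+\dots+\kappa_t,\qquad \xi_t=\kappa_t/\nu_{t-1}.$$

**Bias.** Lemma A.3 gives

$$\prod_{t=0}^T(\bar P_t)_{ii}\le\exp\Big(-\frac{c\,\nu_T}{\lambda_i+\nu_T}\Big).$$

Take $i=\lceil\min(\nu_T,1)^{-1/\alpha}\rceil$, so that $2^{-\alpha}\min(\nu_T,1)\le\lambda_i\le\nu_T$. Let $\theta^*$ be $\lambda_i^{r-1/2}$ times the $i$-th basis vector. Jensen's inequality gives

$$\mathcal B_T\ge c\min(\nu_T,1)^{2r}.$$

If $\nu_T>1$, all the claimed lower bounds follow. Assume from now on that $\nu_T\le1$.

**Variance.** Let $v_{t,i}=\lambda_i(W_t)_{ii}$, so that $\mathcal V_T=\sum_iv_{T,i}$. With $q_i,w_i$ taken at sample size $m_t$, Lemma A.3 gives

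$$v_{t,i}=\sum_j\frac{\lambda_i}{\lambda_j}\,\mathbb E[(P_t)_{ij}^2]\,v_{t-1,j}\ge(1-q_i)^2v_{t-1,i}+\frac{c(1-w_i)^2}{m_t}\sum_{j\ne i}w_j^2v_{t-1,j}.\tag{9}$$

Choose a constant $K$ such that $(1-q_i)^2$ and $(1-w_i)^2$ are both at least $\exp(-K\kappa_t/\lambda_i)$. We claim that for all $i$ and $t$,

$$v_{t,i}\ge\tau_t\,e^{-K\nu_t/\lambda_i},\qquad\text{where}\quad\tau_0=\frac cn,\quad\tau_t=\tau_{t-1}\Big(1+\frac{c_2\,\xi_t^\beta}{(1+\xi_t)^2}\Big)\tag{10}$$

and $c_2>0$ is a constant. The case $t=0$ is part 3 of Lemma A.3.

For the induction step, let $k=\lceil\nu_{t-1}^{-1/\alpha}\rceil$. At least $k$ indices $j\in[k,2k]$ differ from $i$. Each satisfies $4^{-\alpha}\nu_{t-1}\le\lambda_j\le\nu_{t-1}$, and hence

$$w_j\ge\frac{\xi_t}{1+\xi_t},\qquad v_{t-1,j}\ge e^{-4^\alpha K}\tau_{t-1}.$$

Also $k/m_t\ge\xi_t^{1/\alpha}$. Substituting in (9) and using $\kappa_t\le\nu_t$ proves (10).

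Now sum (10) at $t=T$ over $i\in[k,2k]$, with $k=\lceil\nu_T^{-1/\alpha}\rceil$. Together with the bias bound, this gives

$$\mathcal R\ge c\big(\nu_T^{2r}+\tau_T\,\nu_T^{-1/\alpha}\big).\tag{11}$$

**The lower bound in Theorem 3.2.** Use $\nu_T=(T+1)n^{-\alpha}$ and $\tau_T\ge c/n$ in (11).

**The lower bound in (1).** Since $\nu_t=(1+\xi_t)\nu_{t-1}$,

$$\tau_T\,\nu_T^{-1/\alpha}=c\prod_{t=1}^T\frac{1+c_2\,\xi_t^\beta(1+\xi_t)^{-2}}{(1+\xi_t)^{1/\alpha}}.$$

Each factor is a positive continuous function of $\xi_t$, with limit $1$ at zero and $c_2$ at infinity. It is therefore bounded below by a positive constant.

**The lower bound in (2).** Let $y_t=\log(1+\xi_t)$ and $Y=\sum_ty_t=\log(n^\alpha\nu_T)$. Comparing behavior at zero and infinity in the same way gives

$$\log(\tau_t/\tau_{t-1})\ge c\min(y_t,y_t^\beta).$$

Either the terms with $y_t\ge1$ or the terms with $y_t<1$ sum to at least $Y/2$. Applying Hölder's inequality in the second case, we obtain

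$$\log(\tau_T/\tau_0)\ge c\min\Big(Y,\frac{Y^\beta}{T^{\beta-1}}\Big).$$

If $Y\le\frac{\alpha\zeta}2\log n$, then (11) gives $\mathcal R\ge ce^{-Y/\alpha}\ge cn^{-\zeta/2}$. This suffices because $\Gamma\le\log n$.

Otherwise $\tau_T\ge ce^{c\Gamma}/n$. By the weighted arithmetic–geometric mean inequality, $\nu^{2r}+\tau\nu^{-1/\alpha}\ge\tau^\zeta$ for all $\nu,\tau>0$. So (11) gives $\mathcal R\ge cn^{-\zeta}e^{c\Gamma}$. ∎

## F Proof of the kernel bound

We verify Assumption 2.2. The risk bound in Theorem 4.1 then follows from Theorem 3.1, since $T\kappa\asymp n^{-\alpha/(2\alpha r+1)}$.

Note that $\kappa=n^{-1-2\gamma/d}\ge n^{-2}$. In F.1 and F.2, the sample $Z\subset\Omega$ may have size $n$ or $n-1$. The range of $Q$ is the set of functions that vanish on $Z$.

### F.1 First condition

For $0<\rho\le1$, let $H=I+\rho^{-2s}\Sigma$. If a smooth function $\varphi$ on $\mathbb R^d$ has all derivatives of order $j\le\lceil s\rceil$ bounded by $M\rho^{-j}$, then

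$$\|\varphi u\|_H\le CM\|u\|_H,\tag{12}$$

with $C$ independent of $\rho$. To see this, extend $u$ to $\mathbb R^d$ by an operator bounded on both $L^2$ and $H^s$, and dilate so that $\rho=1$. The claim becomes the usual boundedness of multiplication on $H^s(\mathbb R^d)$.

Take $\rho=\epsilon n^{-1/d}$ for a small constant $\epsilon$. Let $Z^\rho$ be the $\rho$-neighborhood of $Z$, and let $\psi_\rho$ be a standard mollifier supported in the ball of radius $\rho$. Put $\varphi=\psi_\rho*\mathbf 1_{Z^\rho}$. Then $\varphi=1$ on $Z$, and (12) applies to $\varphi$ with $M=C$. Each point lies in $Z^\rho$ with probability at most $C\epsilon^d$, so (12) applies to $\mathbb E\varphi$ with $M=C\epsilon^d$.

Given $v\in\mathcal H$, let $u=H^{-1}v$ and $g=(1-\varphi)u$. Then $Qg=g$ and $\|g\|\le C\|u\|_H$. For $\epsilon$ small enough, $\|\mathbb Eg-u\|_H\le\frac12\|u\|_H$. Therefore

$$\tfrac12\|u\|_H^2\le\langle Hu,\mathbb Eg\rangle=\mathbb E\langle Qv,g\rangle\le C\langle v,\bar Qv\rangle^{1/2}\|u\|_H.$$

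Since $\|u\|_H^2=\langle v,H^{-1}v\rangle$, we conclude that $\bar Q\succeq cH^{-1}\succeq c\kappa(\Sigma+\kappa)^{-1}$.

### F.2 Second condition

We prove a local sampling inequality of the kind in [NWW05]. For a cube $U$, let $|g|_{s,U}$ be the top-order Sobolev–Slobodeckij seminorm, and let $[g]_{\gamma,U}$ be the Hölder seminorm. Sobolev embedding gives

$$[g]_{\gamma,\Omega}\le C_0\big(\|g\|_{L^2(\Omega)}+|g|_{s,\Omega}\big).$$

Choose $\epsilon_0<1$ with $C_0\epsilon_0^\gamma\le1/2$. If $g$ vanishes on an $\epsilon_0$-dense subset of $\Omega$, then $\|g\|_{L^2(\Omega)}\le\epsilon_0^\gamma[g]_{\gamma,\Omega}$, and so $[g]_{\gamma,\Omega}\le2C_0|g|_{s,\Omega}$. The two seminorms scale identically. The same inequality therefore holds on any cube of side $h$ in which the zeros of $g$ are $\epsilon_0h$-dense.

Partition $\Omega$ into equal cubes of side $h\asymp(\log n/n)^{1/d}$, with a large enough implied constant. Let $E$ be the event that, for each cube $U$, the set $Z\cap U$ is $\epsilon_0h$-dense in $U$ and has at most $C\log n$ points. Chernoff and union bounds give $\mathbb P(E^c)\le n^{-4}$.

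Let $g$ vanish on $Z$, and put $\delta(\omega)=\operatorname{dist}(\omega,Z)$. Let $e_U$ be the sum of $|g|_{s,U'}^2$ over the cubes $U'$ that touch $U$, including $U$ itself. On $E$, the segment from $\omega\in U$ to its nearest sample point stays within those cubes. Squared seminorms are superadditive over disjoint cubes. Hence

$$g(\omega)^2\le C\,\delta(\omega)^{2\gamma}e_U\quad(\omega\in U),\qquad\sum_Ue_U\le C\|g\|^2.\tag{13}$$

Integrating (13) gives $\|g\|_\Sigma^2\le Ch^{2s}\|g\|^2$. Thus $Q\Sigma Q\preceq C\kappa(\log n)^2Q$ on $E$.

The complement of $E$ contributes at most $Cn^{-4}I$ to $\mathbb E[Q\Sigma Q]$. By F.1, $n^{-4}I\preceq\kappa^2I\preceq C\kappa\bar Q$. We obtain

$$\mathbb E[Q\Sigma Q]\preceq C(\log n)^2\kappa\,\bar Q.$$

As in (6), the first two conditions also imply

$$\bar Q\preceq C(\log n)^2\kappa(\Sigma+\kappa)^{-1}.\tag{14}$$

### F.3 Third condition

Let $Q'$, $\delta$ and $E$ refer to the first $n-1$ points. Fix $v\in\mathcal H$, and let $a=(X_0X_0^\top)^{-1}X_0v$, so that $P_0v=\sum_la_lx_l$. Taking the inner product with $Q'x_n$, which lies in the range of $P_0$, gives

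$$a_n=\frac{\langle Q'v,x_n\rangle}{\|Q'x_n\|^2}.$$

A smooth bump of height one and radius $\delta(\omega)$, centered at $\omega$, vanishes on the first $n-1$ points. Its norm is at most $C\delta(\omega)^{-\gamma}$. Hence $\|Q'k(\omega,\cdot)\|\ge c\,\delta(\omega)^\gamma$. With $g=Q'v$, exchangeability of the sample gives

$$\langle v,Wv\rangle=n\,\mathbb Ea_n^2\le Cn\,\mathbb E\int_\Omega g^2\delta^{-4\gamma}.$$

On $E$, at most $C\log n$ sample points can be nearest to some point of a given cube $U$. Since $2\gamma<d$, this gives $\int_U\delta^{-2\gamma}\le Ch^{d-2\gamma}\log n$. By (13),

$$n\int_\Omega g^2\delta^{-4\gamma}\le Cn\,h^{d-2\gamma}(\log n)\|g\|^2\le\frac{C(\log n)^2}{n\kappa}\|g\|^2.$$

Outside $E$, the global embedding gives $g^2\le C\delta^{2\gamma}\|v\|^2$, and $\int_\Omega\delta^{-2\gamma}\le Cn$. This event therefore contributes at most $Cn^{-2}\|v\|^2$. Applying (14) at sample size $n-1$, we conclude that

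$$W\preceq\frac{C(\log n)^2}{n\kappa}\,\mathbb EQ'+\frac C{n^2}I\preceq\frac{C(\log n)^4}{n}(\Sigma+\kappa)^{-1}.\qquad∎$$
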